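\documentclass{article}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Lin}{\cR^{\mathrm{lin}}}

\title{Adaptive Probabilities\\ and the Price of a Composite Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When full gradients are observed, linear losses are the hardest case of online convex optimization, and a known composite term costs nothing. We show that both facts fail for randomized coordinate descent, and we determine by how much. With $b$ of the $n$ partial derivatives observed per round, a fixed and known ridge penalty can multiply the minimax regret by $\min\{n^{1/4},\sqrt{n/b}\}$, up to logarithmic factors. No composite term, on any domain, can cost more. The same factor is the largest gap between convex and linear losses, and between non-adaptive and adaptive sampling. The separations come from a new algorithm for arbitrary oblivious sequences of linear losses, which tracks the optimal value of each part of the domain without locating its optimizer. It is minimax optimal up to logarithmic factors on all group-sparse subsets of a box.
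\end{abstract}

\section{Introduction}

Coordinate methods are used when a full gradient is too expensive to compute \citep{Nesterov2012}. In addition to choosing its next point, such a method must decide which partial derivatives to look at.

We study this decision in online convex optimization \citep{Zinkevich2003}. The learner knows a compact convex set $\cK\subset\bR^n$ with more than one point, a horizon $T$, constants $L_1,\dots,L_n>0$, and a convex \emph{composite term} $\psi\colon\bR^n\to[0,\infty)$. Before the game, an adversary fixes convex losses $f_1,\dots,f_T$, together with a subgradient at each point whose $i$th coordinate lies in $[-L_i,L_i]$. At round $t$, the learner selects $x_t\in\cK$ and at most $b\le n$ coordinates. It observes only those coordinates of the subgradient $g_t\in\partial f_t(x_t)$. Its regret is
\[
\max_{x\in\cK}\ \bE\Big[\sum_{t=1}^T f_t(x_t)+\psi(x_t)-f_t(x)-\psi(x)\Big].
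\]
We write $g_{1:t}=\sum_{s\le t}g_s$, use $\circ$ for the coordinatewise product, and let $c,C$ denote positive absolute constants. Throughout, we assume that the total number of queries satisfies
\begin{equation}\label{eq:Q}
Q:=bT\ \ge\ 4n\log(64n).
\end{equation}

For $b=1$ and $\cK\subset\prod_i[-R_i,R_i]$, \citet[Theorem 7 and Corollary 4]{MohriYang2015} obtain regret of order
\begin{equation}\label{eq:MY}
\sqrt T\,\|L\circ R\|_{2/3},\qquad\text{where }\ \|a\|_{2/3}=\Big(\sum_i|a_i|^{2/3}\Big)^{3/2}.
\end{equation}
This bound is the same for every $\psi$, and the same for linear and for convex losses. Moreover, although their framework lets the sampling probabilities adapt to the observations, \eqref{eq:MY} is attained by the fixed choice $p_i\propto(R_iL_i)^{2/3}$. Are these features of the analysis or of the problem? In particular, \emph{is a known composite term really free?}

To make the question precise, let $\Lin$ be the minimax regret for linear losses and $\psi=0$. We compare it with three quantities that are at least as large:
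\begin{itemize}
\item $\cR^{\mathrm{comp}}$, the supremum over $\psi$ of the minimax regret for linear losses;
\item $\cR^{\mathrm{cvx}}$, the minimax regret for convex losses and $\psi=0$;
\item $\cR^{\mathrm{na}}$, the minimax regret for linear losses and $\psi=0$ among \emph{non-adaptive} learners, whose queries may be random but do not depend on the observations.
\end{itemize}
The symbol $\cR^\star$ stands for any one of these three.

Adaptive probabilities have been used to obtain data-dependent guarantees \citep{Namkoong2017}. In the worst case they remove a factor $\sqrt{\log n}$ on the simplex \citep{AudibertBubeck2009}, while \citet{Acharya2021} show that they do not improve the standard Euclidean rates.

Another line of work gives polynomial gains from adaptivity when the unknown object does not change over time. Examples include a least-squares problem with structured sparsity \citep{Acharya2021} and mean computation in mixed-norm spaces \citep{Heinrich2024}. The closest work is that of \citet{Maiti2026} on best-arm identification in stochastic linear bandits. They characterize fixed designs by a Gaussian width. They then beat that width on a union of orthogonal balls, by first estimating the optimal value of every ball and afterwards searching only the best one. We borrow their idea that a value can be cheaper to estimate than an optimizer. However, a two-phase method gives no regret guarantee for an arbitrary sequence, in which the best region keeps changing and past losses cannot be queried again. We also know of no earlier result identifying the largest possible gain over all domains. With function-value feedback, \citet{RajaramanHan2026} separate convex from linear losses through hidden curvature. In our separation, the nonlinear part of the loss is known to the learner.

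This paper shows that all three comparisons have the same answer:
\begin{equation}\label{eq:main}
\frac{c\,\Gamma}{\log^3(nT)}\ \le\ \sup_{\cK,L}\frac{\cR^\star}{\Lin}\ \le\ 420\,\Gamma,
\qquad \Gamma=\min\big\{n^{1/4},\sqrt{n/b}\big\}.
\end{equation}
In Section~\ref{sec:ve}, we describe the \emph{Value-Estimating Randomized Coordinate Descent} (VE-RCD) algorithm and determine all four minimax regrets, up to logarithms, on group-sparse domains. This gives the left inequality. In Section~\ref{sec:fixed}, we prove the right inequality for every domain. The same argument limits the gain from adaptivity in the model of \citet{Maiti2026}.

\section{Value-Estimating Randomized Coordinate Descent}\label{sec:ve}

\subsection{VE-RCD algorithm}\label{sec:alg}

Let $\Pi_1,\dots,\Pi_k$ be nonempty, possibly overlapping groups that cover $\{1,\dots,n\}$, and let $R_i>0$. The associated \emph{group domain} is
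\[
\cK=\operatorname{conv}\Big\{x\in\prod_i[-R_i,R_i]\ :\ \operatorname{supp}(x)\subset\Pi_j\text{ for some }j\Big\}.
\]
A single group gives a box, and a partition gives a weighted $\ell_{1,\infty}$ ball. Put $a_i=R_iL_i$, $\alpha_j=\sum_{i\in\Pi_j}a_i$ and $\beta_j=(\sum_{i\in\Pi_j}a_i^{2/3})^{3/2}$. With $p$ ranging over positive probability vectors, define
\[
\alpha=\max_j\alpha_j,\qquad \beta=\max_j\beta_j,\qquad
\delta^2=\min_p\max_j\sum_{i\in\Pi_j}\frac{a_i^2}{p_i},\qquad
\cE=\sqrt T\Big(\alpha+\frac{\beta+\delta}{\sqrt b}\Big).
\]
For linear losses, the \emph{value} of group $j$ and the gain of the learner at time $t$ are
\[
V_j(t)=\sum_{i\in\Pi_j}R_i|g_{1:t,i}|,\qquad A_t=-\sum_{s\le t}g_s\cdot x_s .
\]
The regret is $\bE[\max_jV_j(T)-A_T]$. Our algorithm monitors every $V_j(t)$ and runs coordinate descent only on a small pool of groups that are ahead of the learner. Its parameters are
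\[
\Lambda=3\log(4nkT),\quad \kappa=\frac1{20\Lambda},\quad B=\lceil3\Lambda\rceil,\quad
\eta=\frac1{\Lambda^{3/2}\cE},\quad \Delta=C_0\Lambda^2\cE,
\]
where $C_0\ge1$ is a sufficiently large absolute constant.

\paragraph{Monitoring.}
Plugging importance-weighted sums into $V_j$ is too inaccurate, because the biases of the absolute values add up over the group. We cancel them by measuring a few random coordinates much more precisely than the rest. This is a randomly truncated multilevel estimator \citep{Giles2008,RheeGlynn2015}, and is also related to precision sampling \citep{Andoni2011}.

Let $p$ be the average of the uniform distribution and a minimizer in the definition of $\delta$. Then $p_i\ge1/(2n)$. For $i\in\Pi_j$, let
\[
u_{j,i}=\max\Big\{p_i,\frac{a_i^2}{2\delta^2p_i}\Big\},\qquad\text{so that }\ u_{j,i}\le1\ \text{ and }\ \sum_{i\in\Pi_j}u_{j,i}\le2.
\]
Draw independent integer depths $\lambda_i$ with $\bP(\lambda_i\ge\ell)=2^{-\ell}$ for $\ell\ge0$. Write $\lambda_i(u)=\min\{\lambda_i,\lfloor\log_2(1/u)\rfloor\}$ and $\lambda_{j,i}=\lambda_i(u_{j,i})\le\lambda_i(p_i)$. Call the depths \emph{admissible} if
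\begin{equation}\label{eq:adm}
\sum_ip_i2^{\lambda_i(p_i)}\le5\Lambda\qquad\text{and}\qquad
\sum_{i\in\Pi_j}u_{j,i}2^{\lambda_{j,i}}\le5\Lambda\quad\text{for all }j.
\end{equation}
For $0\le\ell\le\lambda_i(p_i)$, a query receives the \emph{monitor label} $(i,\ell)$ with probability $q_{i,\ell}=\kappa p_i2^\ell$. Under \eqref{eq:adm}, these probabilities sum to at most $1/2$. A query of round $s$ with this label adds $g_{s,i}/(bq_{i,\ell})$ to a counter. Let $G^{i,\ell}_t$ be the content of that counter after round $t$, and set
\begin{equation}\label{eq:Vhat}
\hat V_j(t)=\sum_{i\in\Pi_j}R_i\Big(|G_t^{i,0}|+\sum_{\ell=1}^{\lambda_{j,i}}2^\ell\big(|G_t^{i,\ell}|-|G_t^{i,\ell-1}|\big)\Big).
\end{equation}

\paragraph{Descent.}
We use variables $y=(y_{j,i})_{j\le k,\,i\in\Pi_j}$. For a set $P$ of groups, let $\cY(P)$ consist of those $y$ that vanish for $j\notin P$ and satisfy $\sum_j\max_i|y_{j,i}|\le1$. Each such $y$ represents the point $x(y)\in\cK$ given by $x(y)_i=R_i\sum_{j:\,i\in\Pi_j}y_{j,i}$. Within group $j$, we sample from the distribution $v_{j,i}=(a_i/\beta_j)^{2/3}$ of \citet{MohriYang2015}. We use the norm
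\[
\|y\|^2=\sum_{j,i}\omega_{j,i}y_{j,i}^2,\qquad\omega_{j,i}=\tfrac12\big(v_{j,i}+a_i/\alpha_j\big),
\]
which is at most $1$ on every $\cY(P)$. Algorithm~\ref{alg:ve} gives the pseudocode.

\begin{algorithm}[t]
\caption{VE-RCD}\label{alg:ve}
\begin{algorithmic}[1]
\State Draw the depths $\lambda_i$. If they are not admissible, play $0$ in every round.
\State Draw independent standard exponentials $\chi_1,\dots,\chi_k$ and set $\theta_j=6\Delta(\max_{j'}\chi_{j'}-\chi_j)$.
\State \textbf{Initialize:} $P_1=J_1=\emptyset$, $y_1=0$, $\hat A_0=0$, and all counters to $0$.
\For{$t=1,\dots,T$}
\State Play $x_t=x(y_t)$.
\State Draw $b$ independent labels. Each is the monitor label $(i,\ell)$ with probability $q_{i,\ell}$, the \emph{descent label} $[j,i]$ with probability $v_{j,i}/(2B)$ for $j\in P_t$ and $i\in\Pi_j$, and idle otherwise.
\State Query the coordinate $i$ of each non-idle label and compute all $\hat V_j(t)$ by \eqref{eq:Vhat}.
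\State Set $\hat g_t=\frac1b\sum_{\text{drawn }[j,i]}\frac{2B}{v_{j,i}}R_ig_{t,i}\,e_{j,i}$ and $\hat A_t=\hat A_{t-1}-\hat g_t\cdot y_t$.
\State Set $J_{t+1}=\{j:\hat V_j(t)-\hat A_t>\theta_j\}$.
\State Set $P_{t+1}=J_{t+1}$ if $|J_{t+1}|\le B$, and $P_{t+1}=\emptyset$ otherwise.
\State Update $y_{t+1}=\argmin_{y\in\cY(P_{t+1})}\eta\,\hat g_t\cdot y+\frac12\|y-y_t\|^2$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[VE-RCD]\label{th:ve}
On a group domain, with $\psi=0$, the regret of Algorithm~\ref{alg:ve} on any fixed sequence of linear losses is at most $C\Lambda^3\cE$.
\end{theorem}

The proof uses three lemmas, which are proved in Appendix~\ref{app:alg}.

\begin{lemma}\label{lem:monitor}
With probability at least $1-1/T$, the depths are admissible and $|\hat V_j(t)-V_j(t)|\le\Delta$ for all $j$ and $t$.
\end{lemma}

\begin{lemma}\label{lem:descent}
Given admissible depths, the following hold with probability at least $1-1/T$. For all $t$, $|\hat A_t-A_t|\le\Delta$. Whenever $j\in P_\tau$ for all $s<\tau\le t$,
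\[
A_t-A_s\ge V_j(t)-V_j(s)-\Delta.
\]
\end{lemma}

\begin{lemma}\label{lem:pool}
With probability at least $1-1/T$, for every $t\ge 1$ at most $B$ groups satisfy
\[
V_j(t)-\theta_j\ge\max_{j'}\big(V_{j'}(t)-\theta_{j'}\big)-6\Delta.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:ve}]
Suppose that the three events hold, and let $D_j(t)=V_j(t)-A_t-\theta_j$. We show by induction on $t\ge1$ that $\max_jD_j(t)\le4\Delta$ and $P_{t+1}=J_{t+1}$.

Assume that $P_\tau=J_\tau$ for all $\tau\le t$, which is true for $t=1$. Fix $j$ and let $s\le t$ be the last round with $j\notin P_s$. It exists because $P_1=\emptyset$. Since $j\notin J_s$, we have $\hat V_j(s-1)-\hat A_{s-1}\le\theta_j$, and hence $D_j(s-1)\le2\Delta$. One round changes $D_j$ by at most $2\alpha\le\Delta$, so $D_j(s)\le3\Delta$. Lemma~\ref{lem:descent} then gives $D_j(t)\le4\Delta$.

On the other hand, every $j\in J_{t+1}$ satisfies $D_j(t)>-2\Delta\ge\max_{j'}D_{j'}(t)-6\Delta$. The learner's gain $A_t$ cancels from this comparison. Thus Lemma~\ref{lem:pool} gives $|J_{t+1}|\le B$, which completes the induction.

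It follows that $\max_jV_j(T)-A_T\le4\Delta+6\Delta\max_j\chi_j$ on these events. They fail with probability at most $3/T$, and the left side never exceeds $2\alpha T$. Since $\bE\max_j\chi_j\le1+\log k$, the regret is at most $\Delta(10+6\log k)+6\alpha$.
\end{proof}

A group may enter and leave the pool any number of times. The errors do not accumulate, because only its last entry matters. Small pools of candidates also appear in prediction with limited memory \citep{PengZhang2023}, and the exponential thresholds are the perturbations of \citet{KalaiVempala2005}.

\subsection{Minimax regret on group domains}\label{sec:minimax}

The function $x\mapsto\|L\circ x\|_{2/3}$ in \eqref{eq:MY} is not convex. Its maximum over the vertices of $\cK$ is $\beta$, but its maximum over all of $\cK$ can be much larger. Define
\[
\bar\beta=\max_{x\in\cK}\|L\circ x\|_{2/3},\qquad \bar\cE=\sqrt T\Big(\alpha+\frac{\bar\beta}{\sqrt b}\Big).
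\]

\begin{theorem}[Group domains]\label{th:group}
For every group domain and every $b$,
\[
c\,\cE\le\Lin\le C\Lambda^3\cE\qquad\text{and}\qquad c\,\bar\cE\le\cR^\star\le C\Lambda^3\bar\cE .
\]
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The reason for the difference is that a linear loss is minimized at a vertex. A composite term can move the optimum to a point that uses all groups at once, and the learner must then learn all of them.

Theorem~\ref{th:group} also shows that Theorem~\ref{th:ve} needs its assumption on the adversary. A guarantee that held for gradients chosen after seeing $x_t$ would extend to convex losses by linearization. No analysis with that property, including the one behind \eqref{eq:MY}, can go below order $\bar\cE$.

\subsection{Applications}

\begin{corollary}[Groups of equal size]\label{cor:equal}
Let $R_i=L_i=1$. Suppose that all groups have size $m$ and that all coordinates lie in the same number of groups. Then, up to factors of order $\Lambda^3$,
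\[
\Lin\asymp\sqrt T\Big(m+\frac{m^{3/2}+\sqrt{nm}}{\sqrt b}\Big),\qquad
\cR^\star\asymp m\sqrt{nT/b}.
\]
The lower bound on $\cR^{\mathrm{comp}}$ holds for the ridge penalty $\psi(x)=\frac n{8m}\sqrt{n/Q}\,\|x\|_2^2$.
\end{corollary}

\begin{proof}
Here $\alpha=m$ and $\beta=m^{3/2}$. The average over $j$ of $\sum_{i\in\Pi_j}1/p_i$ is $\frac mn\sum_i1/p_i\ge mn$, and the uniform distribution gives $mn$ for every $j$. Hence $\delta=\sqrt{nm}$. On $\cK$ we have $\|x\|_{2/3}\le\sqrt n\|x\|_1\le m\sqrt n$, with equality at $\frac mn(1,\dots,1)\in\cK$. Hence $\bar\beta=m\sqrt n$. For this point, the penalty \eqref{eq:ridge} used in the proof of Theorem~\ref{th:group} is the stated one.
\end{proof}

For example, take the $\ell_{1,\infty}$ ball with $\sqrt n$ disjoint groups of size $\sqrt n$, and $b=1$. Linear losses admit regret $\tilde O(n^{3/4}\sqrt T)$. With the ridge penalty, or with non-adaptive sampling, the regret is $\Omega(n\sqrt T)$, already for i.i.d.\ linear losses. The bound \eqref{eq:MY} for the enclosing box is $n^{3/2}\sqrt T$.

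\section{Fixed probabilities on arbitrary domains}\label{sec:fixed}

\subsection{Fixed-probability FTRL algorithm}

We now show that no domain has a larger gap. Let $h(z)=\max_{x\in\cK}z\cdot x$, let $Z$ be a standard Gaussian vector in $\bR^n$, and define
\[
D_p=\diag(L_i/\sqrt{p_i}),\qquad w(p)=\bE\,h(D_pZ),\qquad W=\inf_pw(p).
\]
Widths of this kind are used in experimental design by \citet{KatzSamuels2020} and \citet{Maiti2026}. The proofs for this section are in Appendix~\ref{app:fixed}.

Given $p$, draw $i_1,\dots,i_b$ independently from $p$ and estimate a gradient $g$ by $\hat g=\frac1b\sum_{l=1}^bg_{i_l}e_{i_l}/p_{i_l}$. We run Follow-the-Regularized-Leader (FTRL) on these estimates, with fresh draws in each round:
\begin{equation}\label{eq:ftrl}
x_t\in\argmin_{x\in\cK}\ \hat g_{1:t-1}\cdot x+r(x)+t\psi(x).
\end{equation}
This is the CAOS-FTRL update of \citet{MohriYang2015} with zero predictions and a single regularizer.

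\begin{theorem}[Fixed-FTRL]\label{th:fixed}
For every $\cK$ and $L$, there are $p$ and $r$ such that, for every $\psi$ and all convex losses, the update \eqref{eq:ftrl} has regret at most $3\Lin+18\,W\sqrt{T/b}$.
\end{theorem}

The regularizer is built from a martingale value function, in the manner of \citet{Srebro2011} and \citet{Rakhlin2012}. We do not claim that it can be computed efficiently.

\subsection{The largest gap}

\begin{theorem}[Limit of adaptive probabilities]\label{th:lower}
For every $\cK$ and $L$,
\[
\Lin\ge\frac{W\sqrt{T/b}}{23\,\Gamma}.
\]
\end{theorem}

The exponent $1/4$ comes from two obstructions. Let $d$ be the Euclidean diameter of $D_p\cK$, where $p$ reflects the learner's own sampling frequencies. In units of $\sqrt{T/b}$, detecting a signal along the diameter costs order $d$. Exploiting a signal spread over all coordinates costs order $w(p)^2/(d\sqrt n)$. The geometric mean of the two does not depend on $d$.

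\begin{theorem}[Largest gap]\label{th:main}
For all $n$, $b$ and $T$ satisfying \eqref{eq:Q}, the bounds \eqref{eq:main} hold for each of $\cR^{\mathrm{comp}}$, $\cR^{\mathrm{cvx}}$ and $\cR^{\mathrm{na}}$.
\end{theorem}

\begin{proof}
The algorithm of Theorem~\ref{th:fixed} is non-adaptive and handles both composite terms and convex losses. With Theorem~\ref{th:lower}, this gives $\cR^\star\le(3+414\,\Gamma)\Lin\le420\,\Gamma\,\Lin$.

Conversely, apply Corollary~\ref{cor:equal} to the $n$ cyclic intervals of length $m=\lceil\sqrt n\rceil$. The ratio $\cR^\star/\Lin$ is at least $c\Lambda^{-3}\min\{\sqrt{n/b},\sqrt{n/m},\sqrt m\}$, and this minimum is at least $\Gamma/\sqrt2$.
\end{proof}

\subsection{Applications}

In best-arm identification, the learner samples $T$ arms $x_t$ from a compact set $\cX$ spanning $\bR^n$. It observes $\mu\cdot x_t$ plus standard Gaussian noise, and then outputs $\hat x\in\cX$. Let $w(\cX)=\inf_A\bE\max_{x\in\cX}x\cdot A^{-1/2}Z$, where $A$ ranges over the invertible second-moment matrices of distributions on $\cX$.

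\begin{corollary}[Best-arm identification]\label{cor:bai}
Every adaptive algorithm satisfies
\[
\sup_\mu\ \bE\Big[\max_{x\in\cX}\mu\cdot(x-\hat x)\Big]\ge\frac{w(\cX)}{23\,n^{1/4}\sqrt T}.
\]
\end{corollary}

Thus expected accuracy $\varepsilon$ requires $\Omega(w(\cX)^2/(\sqrt n\,\varepsilon^2))$ samples on every arm set. \citet{Maiti2026}, who work at fixed confidence, show that fixed designs need $\Omega(w(\cX)^2/\varepsilon^2)$ samples. Their example, taken with $\sqrt n$ balls of dimension $\sqrt n$, saves a factor of order $\sqrt n$. For expected accuracy, no larger saving is possible.

\section{Conclusion}

Under coordinate sampling, linear losses can be polynomially easier than convex ones. Taking advantage of this requires adaptive probabilities, and a known ridge penalty can remove the advantage entirely. We showed that the largest size of each of these effects is $\min\{n^{1/4},\sqrt{n/b}\}$, up to logarithmic factors. Those factors involve $T$, so the separation is not established for horizons exponential in a power of $n$. We leave open whether it persists as $T\to\infty$ with $n$ fixed, and how to describe $\Lin$ on an individual domain that is not a group domain.

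\appendix
\section*{Appendix}

\section{Proofs for Section~\ref{sec:alg}}\label{app:alg}

We use the following form of the inequality of \citet{Freedman1975}. Suppose that a martingale has increments bounded by $M$ and conditional variances summing to at most $S^2$. Then its final value is within $S\sqrt{2\Lambda}+M\Lambda$ of its initial value, except with probability $2e^{-\Lambda}$. Recall that $e^{-\Lambda}=(4nkT)^{-3}$.

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
\emph{Admissibility.} For $u\in[1/(2n),1]$, we have $u2^{\lambda_i(u)}\le1$ and
\[
\bE\,2^{\lambda_i(u)}=1+\tfrac12\lfloor\log_2(1/u)\rfloor\le\Lambda.
\]
So each sum in \eqref{eq:adm} has independent terms in $[0,1]$ and mean at most $2\Lambda$. By Chernoff's bound, it exceeds $5\Lambda$ with probability at most $e^{2(e-1)\Lambda-5\Lambda}\le e^{-\Lambda}$.

\emph{Conditional mean.} Fix $j$ and $t$. Write $u_i=u_{j,i}$ and $\sigma^2=2\delta^2T/(b\kappa)$. Given any admissible depths for which the label $(i,\ell)$ exists, each query receives that label independently with probability $q_{i,\ell}$. The resulting law of $G_t^{i,\ell}$ depends only on $q_{i,\ell}$ and the losses. It has mean $g_{1:t,i}$, and
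\[
R_i^2\Var(G_t^{i,\ell})\le\frac{Ta_i^2}{bq_{i,\ell}}\le\sigma^2u_i2^{-\ell}.
\]
Using this law, define for $0\le\ell\le\ell_i:=\lfloor\log_2(1/u_i)\rfloor$ the deterministic numbers
\[
\epsilon_{i,\ell}=R_i\big(\bE|G_t^{i,\ell}|-|g_{1:t,i}|\big)\in\big[0,\sigma\sqrt{u_i2^{-\ell}}\big].
\]
For admissible depths, $\bE[\hat V_j(t)\mid\lambda]-V_j(t)=\sum_{i\in\Pi_j}X_i$, where
\[
X_i=\epsilon_{i,0}+\sum_{\ell=1}^{\lambda_{j,i}}2^\ell(\epsilon_{i,\ell}-\epsilon_{i,\ell-1}).
\]
This formula defines $X_i$ for all depths, and without conditioning the $X_i$ are independent. Their expectations telescope, so that $0\le\bE X_i=\epsilon_{i,\ell_i}\le\sqrt2\,\sigma u_i$. These sum to at most $3\sigma$. Moreover,
\[
|X_i|\le\sigma\sqrt{u_i}\sum_{\ell=0}^{\lambda_{j,i}}2^{(\ell+1)/2}\le5\sigma\sqrt{u_i2^{\lambda_{j,i}}}\le5\sigma,
\qquad \sum_{i\in\Pi_j}\bE X_i^2\le50\sigma^2\Lambda.
\]
Freedman's inequality gives $|\sum_iX_i|\le C\sigma\Lambda$, except with probability $2e^{-\Lambda}$.

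\emph{Fluctuations.} Fix admissible depths and regard all non-monitor labels as idle. Then $\hat V_j(t)$ is a function of $bt$ independent labels. In \eqref{eq:Vhat}, the coefficient of $|G_t^{i,\ell}|$ is $\pm R_i2^\ell$ if $i\in\Pi_j$ and $\ell\le\lambda_{j,i}$, and is zero otherwise. Changing one label from idle to such an $(i,\ell)$ therefore changes $\hat V_j(t)$ by at most $M_i=a_i/(b\kappa p_i)$. Since $Qp_i\ge1$,
\[
M_i^2\le\frac{\sigma^2}{Q\kappa p_i}\le20\Lambda\sigma^2.
\]
The Doob martingale of $\hat V_j(t)$ has increments at most $2\max_iM_i$. Its conditional variances sum to at most
\[
bT\sum_{i\in\Pi_j}\sum_{\ell\le\lambda_{j,i}}q_{i,\ell}M_i^2\le2\sigma^2\sum_{i\in\Pi_j}u_i2^{\lambda_{j,i}}\le10\Lambda\sigma^2.
\]
Hence $|\hat V_j(t)-\bE[\hat V_j(t)\mid\lambda]|\le C\sigma\Lambda^{3/2}$, except with probability $2e^{-\Lambda}$.

Finally, $\sigma=\delta\sqrt{40\Lambda T/b}$, so the total error is at most $\Delta$ for $C_0$ large enough. The total failure probability is at most $(k+1+4kT)e^{-\Lambda}\le1/T$.
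\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
The dual norm is $\|z\|_*^2=\sum_{j,i}z_{j,i}^2/\omega_{j,i}$. Given the past, $\hat g_t$ is an average of $b$ independent vectors. Each has dual norm at most $3B\beta$, because
\[
\frac{4B^2a_i^2}{v_{j,i}^2\,\omega_{j,i}}\le\frac{8B^2a_i^2}{v_{j,i}^3}=8B^2\beta_j^2.
\]
The conditional mean $\bar g_t$ of $\hat g_t$ has entries $R_ig_{t,i}1_{j\in P_t}$. Thus $\|\bar g_t\|_*^2\le2B\alpha^2$, and $\bar g_t\cdot y=g_t\cdot x(y)$ for $y\in\cY(P_t)$. The conditional expectation of $\|\hat g_t-\bar g_t\|_*$ is at most $3B\beta/\sqrt b$. By the bounded differences inequality, except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:gnorm}
\|\hat g_t\|_*\le\sqrt{2B}\,\alpha+CB\beta\sqrt{\Lambda/b}\le C\Lambda^{3/2}\cE/\sqrt T.
\end{equation}
Next, fix $s<t$ and a predictable sequence $z_\tau$ with $\|z_\tau\|\le2$. Azuma's inequality, applied query by query, gives
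\begin{equation}\label{eq:azuma}
\Big|\sum_{s<\tau\le t}(\hat g_\tau-\bar g_\tau)\cdot z_\tau\Big|\le CB\beta\sqrt{\Lambda T/b}\le C\Lambda^{3/2}\cE,
\end{equation}
except with probability $2e^{-\Lambda}$. Taking $s=0$ and $z_\tau=y_\tau$ bounds $|\hat A_t-A_t|$.

For each $j$ and $s<t$, let $y^*$ be supported on group $j$, with $y^*_{j,i}=-\sign(g_{1:t,i})$. This vector is deterministic, so \eqref{eq:azuma} applies to $z_\tau=y_\tau-y^*$. The gain of $x(y^*)$ over the rounds $s<\tau\le t$ is at least $V_j(t)-V_j(s)$.

Let $y'_{\tau+1}$ be the unconstrained minimizer in the update, so that $y_{\tau+1}$ is its projection onto $\cY(P_{\tau+1})$. Then
\[
\hat g_\tau\cdot(y_\tau-y^*)=\frac{\|y_\tau-y^*\|^2-\|y'_{\tau+1}-y^*\|^2}{2\eta}+\frac\eta2\|\hat g_\tau\|_*^2.
\]
Suppose that $j\in P_\tau$ for all $s<\tau\le t$. Then $y^*\in\cY(P_{\tau+1})$ for $s<\tau<t$, so the projection does not increase the distance to $y^*$. Summing and using \eqref{eq:gnorm},
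\[
\sum_{s<\tau\le t}\hat g_\tau\cdot(y_\tau-y^*)\le\frac2\eta+C\eta\Lambda^3\cE^2\le C\Lambda^{3/2}\cE.
\]
Together with \eqref{eq:azuma}, this gives $\sum_{s<\tau\le t}g_\tau\cdot(x_\tau-x(y^*))\le\Delta$, as required. The total failure probability is at most $(3T+2kT^2)e^{-\Lambda}\le1/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pool}]
We use the order-statistics argument of \citet{Miller2015}. Assume that $k>B$, since otherwise there is nothing to prove. Fix $t$ and let $Y_j=V_j(t)/(6\Delta)+\chi_j$. The numbers $V_j(t)$ are deterministic. We must bound the number of $Y_j$ within $1$ of the maximum.

Condition on the set of indices of the $B$ largest $Y_j$ and on the values of all the others, whose maximum we call $y$. By memorylessness, the $B$ selected variables are independent, and each is $\max\{y,V_j(t)/(6\Delta)\}$ plus a standard exponential. If more than $B$ variables are within $1$ of the maximum, then all $B$ selected ones are at most $y+1$. This has probability at most $(1-1/e)^B\le e^{-\Lambda}$. A union bound over $t$ finishes the proof.
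\end{proof}

\section{Proofs for Section~\ref{sec:minimax}}\label{app:minimax}

The lower bounds use random losses drawn before the game. We may assume that the learner queries exactly $b$ distinct coordinates per round. If $N_i$ counts its queries to coordinate $i$, then $\sum_iN_i=Q$. Each query reveals a sign $s_{t,i}\in\{\pm1\}$.

\begin{lemma}\label{lem:post}
Let $\zeta_1,\dots,\zeta_n$ be independent, each a uniform sign or a standard Gaussian conditioned on a symmetric interval. Given $\zeta$, let the signs $s_{t,i}$ be independent with means $\gamma_i\zeta_i\in[-\frac12,\frac12]$. Let $\bar\zeta$ be the conditional mean of $\zeta$ given the learner's random seed and all the signs it observes. Then $\bE\bar\zeta_i^2\le\frac43\gamma_i^2\,\bE N_i$.
\end{lemma}

\begin{proof}
Reveal the queried signs one at a time. The likelihood factorizes over coordinates, so the posterior is always a product measure.

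Each factor has variance at most $1$. For signs this is clear. In the other case, the posterior density is $e^{-z^2/2}$ times a log-concave function, namely the indicator of an interval times factors $1\pm\gamma_iz$. Such a density has variance at most $1$ \citep{BrascampLieb1976}.

Revealing a sign $s$ of coordinate $i$ changes only the $i$th posterior mean. Since $s$ is binary, the increment is $\gamma_i\Var(\zeta_i)(s-\bE s)/\Var(s)$, with all moments taken under the current posterior. As $\Var(s)\ge3/4$, its conditional second moment is at most $\frac43\gamma_i^2$. Summing these orthogonal increments proves the claim.
\end{proof}

Fix a learner. Let $\bP_0$ be the law of its seed and observations when $g_t=-L\circ s_t$ and all signs are independent and uniform. Define its \emph{null frequencies} and the associated diameter by
\begin{equation}\label{eq:null}
p_i=\frac1{2n}+\frac{\bE_0N_i}{2Q},\qquad d=\max_{x,x'\in\cK}\|D_p(x-x')\|_2 .
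\end{equation}

\begin{lemma}\label{lem:two}
On any domain, with $\psi=0$, the learner's worst-case regret on linear losses is at least $\frac d{16}\sqrt{T/b}$.
\end{lemma}

\begin{proof}
Let $x,x'$ attain $d$, and let $\nu=D_p(x-x')/d$. Under $\bP_\pm$, give $s_{t,i}$ the mean $\pm\nu_i/(4\sqrt{Qp_i})\in[-\frac12,\frac12]$. Then $\bE_\pm g_t=\mp\mu$, where $\mu=D_p\nu/(4\sqrt Q)$.

The relative entropy of a uniform sign with respect to a sign of mean $\gamma$ is at most $\gamma^2$ for $|\gamma|\le\frac12$. By the chain rule,
\[
\mathrm{KL}(\bP_0\|\bP_\pm)\le\sum_i\frac{\nu_i^2\,\bE_0N_i}{16Qp_i}\le\frac18.
\]
By Pinsker's inequality and the triangle inequality, $\bP_+$ and $\bP_-$ are at total variation distance at most $1/2$. The variable $\mu\cdot x_t$ lies in an interval of length $H=h(\mu)+h(-\mu)\ge d/(4\sqrt Q)$. The regrets at round $t$ in the two environments therefore sum to
\[
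H-\bE_+[\mu\cdot x_t]+\bE_-[\mu\cdot x_t]\ge H/2.
\]
So one of the two total regrets is at least $TH/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:group}]
H\"older's inequality gives $\inf_p\sum_iz_i/\sqrt{p_i}=\|z\|_{2/3}$ for $z\ge0$. The function $\sum_iL_ix_i/\sqrt{p_i}$ is convex in $p$ and linear in $x$ on the compact set $\cK\cap\bR_+^n$. By the minimax theorem,
\begin{equation}\label{eq:dual}
\bar\beta=\inf_p\max_j\sum_{i\in\Pi_j}\frac{a_i}{\sqrt{p_i}}.
\end{equation}

\emph{Upper bounds.} The bound on $\Lin$ is Theorem~\ref{th:ve}. From \eqref{eq:dual}, we get $\delta\le\bar\beta$ and $W\le\bar\beta\,\bE\|Z\|_\infty\le\bar\beta\sqrt{2\log(2n)}$. Since also $\beta\le\bar\beta$, we have $\cE\le2\bar\cE$. The bound on $\cR^\star$ now follows from Theorem~\ref{th:fixed}, whose proof does not use the present theorem.

\emph{The terms $\alpha$ and $\delta$.} If $g_t=-L\circ s_t$ with uniform signs, every learner has expected loss zero, while $\bE V_j(T)\ge\alpha_j\sqrt{T/2}$ by Khintchine's inequality. Thus $\cR^\star\ge\Lin\ge\alpha\sqrt{T/2}$. For every $p$, the diameter in \eqref{eq:null} is at least $2\delta$. So Lemma~\ref{lem:two} gives $\Lin\ge\frac\delta8\sqrt{T/b}$.

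\emph{A common construction.} Take $y\in\cK$ with $y\ge0$, a set $I\subset\operatorname{supp}(y)$, and numbers $\gamma_i\in[0,\frac12]$ that vanish outside $I$. Use the model of Lemma~\ref{lem:post} with uniform signs $\zeta_i$, and let $g_t=-\frac12L\circ s_t$ and $\mu_i=L_i\gamma_i/2$. The point $x_t$ is independent of $s_t$ given $\zeta$, and it is determined by the learner's seed and observations. Hence
\[
\bE[g_t\cdot x_t]=-\bE\sum_{i\in I}\mu_i\zeta_ix_{t,i}=-\bE\sum_{i\in I}\mu_i\bar\zeta_ix_{t,i}.
\]
We compare the learner with $y\circ\zeta\in\cK$. We claim that in each of the following three cases the regret is at least
\begin{equation}\label{eq:assouad}
\frac T2\sum_{i\in I}\mu_iy_i\big(1-\bE\bar\zeta_i^2\big).
\end{equation}

(a) The losses are linear and the composite term is
\begin{equation}\label{eq:ridge}
\psi(x)=\sum_{i\in I}\frac{\mu_ix_i^2}{2y_i}.
\end{equation}
Minimizing over all of $\bR^n$ shows that the learner's expected loss per round is at least $-\frac12\sum_i\mu_iy_i\bE\bar\zeta_i^2$. That of the comparator is $-\frac12\sum_i\mu_iy_i$.

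(b) There is no composite term, and $f_t(x)=g_t\cdot x+\tilde\psi(x)$. Here $\tilde\psi$ continues each term of \eqref{eq:ridge} along its tangents outside $[-y_i,y_i]$. The partial derivatives of $f_t$ are bounded by $L_i/2+\mu_i\le L_i$, and a query reveals only $s_{t,i}$. The minimizer $x_i=y_i\bar\zeta_i$ in (a) lies in $[-y_i,y_i]$, so the computation is unchanged.

(c) There is no composite term, the losses are linear, and $y_i=R_i1_{i\in\Pi_j}$ for some $j$. Then $|x_{t,i}|\le y_i$ on $I$, so the regret per round is at least $\sum_i\mu_iy_i(1-\bE|\bar\zeta_i|)$. Now use $1-|z|\ge(1-z^2)/2$.

\emph{The terms $\beta$ and $\bar\beta$.} Let $\beta_y=\|L\circ y\|_{2/3}>0$ and $v_i=(L_iy_i/\beta_y)^{2/3}$. Take $I=\{i:v_i\ge1/(2n)\}$ and $\gamma_i=1/(2\sqrt{Qv_i})$ on $I$. Then $\mu_iy_i=\beta_yv_i/(4\sqrt Q)$ on $I$, and $\sum_{i\in I}v_i\ge\frac12$. Lemma~\ref{lem:post} gives $\sum_{i\in I}v_i\bE\bar\zeta_i^2\le\frac13$. So \eqref{eq:assouad} is at least $\frac{\beta_y}{48}\sqrt{T/b}$.

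In case (c) we can take $\beta_y=\beta$, which completes the lower bound on $\Lin$. In cases (a) and (b) we can take $\beta_y=\bar\beta$, which gives the lower bounds on $\cR^{\mathrm{comp}}$ and $\cR^{\mathrm{cvx}}$. The penalty \eqref{eq:ridge} does not depend on the learner.

\emph{Non-adaptive learners.} For such a learner, $\bE N_i$ does not depend on the losses. Thus $\bE N_i\le2Qp_i$ for the null frequencies $p$. By \eqref{eq:dual}, some group satisfies $\sum_{i\in\Pi_j}a_i/\sqrt{p_i}\ge\bar\beta$. Use case (c) with $I=\Pi_j$ and $\gamma_i=1/(2\sqrt{Qp_i})$. Lemma~\ref{lem:post} gives $\bE\bar\zeta_i^2\le\frac23$, so \eqref{eq:assouad} is at least $\frac{\bar\beta}{24}\sqrt{T/b}$.
\end{proof}

\section{Proofs for Section~\ref{sec:fixed}}\label{app:fixed}

We use the contraction principle in the following form. If $X$ has independent symmetric coordinates, then $z\mapsto\bE h(z\circ X)$ is convex and even in each coordinate. It is therefore nondecreasing in each $|z_i|$. Below, $\xi$ and $\xi_t$ denote independent uniform signs.

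\begin{proof}[Proof of Theorem~\ref{th:fixed}]
Average a near-minimizer of $w$ with the uniform distribution. By contraction, this gives $p$ with $p_i\ge1/(2n)$ and $w(p)\le\frac32W$.

\emph{The regularizer.} Define convex functions by
\[
\Phi_0=h,\qquad\Phi_{s+1}(z)=\max_{g:\,|g_i|\le L_i}\bE\,\Phi_s(z+\xi\hat g),\qquad\Phi=\frac1T\sum_{s=0}^{T-1}\Phi_s,
\]
and let $\rho=\Phi_T(0)$. Taking $g=0$ shows that $\Phi_s\le\Phi_{s+1}$. By induction, $\Phi_s(z+z')\le h(z)+\Phi_s(z')$. Hence $h\le\Phi\le\Phi_T\le h+\rho$, and for all $z$ and all feasible $g$,
\begin{equation}\label{eq:smooth}
\bE\,\Phi(z+\xi\hat g)-\Phi(z)\le\frac{\Phi_T(z)-h(z)}T\le\frac\rho T.
\end{equation}
Let $r$ be the convex conjugate of $\Phi$. Its domain is $\cK$, and $r\le0$ there.

\emph{The regret is at most $3\rho$.} Let $\Psi_t(z)=\max_{x\in\cK}\{z\cdot x-r(x)-t\psi(x)\}$. Fix $t$ and put $z=-\hat g_{1:t-1}$. Since $\psi$ is finite everywhere, optimality of $x_t$ gives $\nu\in\partial\psi(x_t)$ such that $x_t\in\partial\Phi(z')$ for $z'=z-t\nu$. Bounding $\psi$ below by its tangent at $x_t$ gives
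\[
\Psi_t(z-\hat g_t)-\Psi_t(z)\le\Phi(z'-\hat g_t)-\Phi(z').
\]
We also have $\hat g_t\cdot x_t\le\Phi(z'+\hat g_t)-\Phi(z')$ and $\Psi_t(z)+\psi(x_t)\le\Psi_{t-1}(z)$. Add these three inequalities and apply \eqref{eq:smooth} conditionally on the past. This yields
\[
\bE\big[\hat g_t\cdot x_t+\psi(x_t)+\Psi_t(-\hat g_{1:t})-\Psi_{t-1}(-\hat g_{1:t-1})\big]\le2\rho/T.
\]
Sum over $t$, using $\Psi_0(0)=\Phi(0)\le\rho$ and $\Psi_T(-\hat g_{1:T})\ge-\hat g_{1:T}\cdot x-T\psi(x)$ for $x\in\cK$. Since $\hat g_t$ is conditionally unbiased and $f_t$ is convex, the regret is at most $3\rho$.

\emph{Bounding $\rho$.} By convexity in $g$, the maxima defining $\Phi_s$ are attained at vertices of the box. Unrolling the recursion gives a predictable sequence $g_t$ with
\[
\rho=\bE\,h\Big(\sum_t\xi_t\hat g_t\Big)\le\bE\,h\Big(\sum_t\xi_tg_t\Big)+\bE\,h\Big(\sum_t\xi_t(\hat g_t-g_t)\Big).
\]
The first term is at most $\Lin$. Indeed, an adversary can simulate this process before the game and play the linear losses $-\xi_tg_t$. Against them, every learner has expected loss zero.

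For the second term, let $X=g_ie_i/p_i$ with $i\sim p$, and let $X'$ be an independent copy. For every convex $\phi$ and either choice of sign,
\[
\bE\phi(\pm(X-g))\le\bE\phi(\pm(X-X'))\le\bE\phi(2\xi X)\le\bE\phi(2\xi L_ie_i/p_i).
\]
Apply this conditionally to the $Q$ sampled terms, from the last to the first. The second term is then at most $\frac2b\bE h(Y)$, where $Y$ is a sum of $Q$ independent copies of $\xi L_ie_i/p_i$.

Let $N_i$ count the occurrences of $i$ in $Y$. By Jensen's inequality, we may replace the signs by $\sqrt{\pi/2}$ times standard Gaussians. Contraction then gives
\[
\bE h(Y)\le\sqrt{\pi/2}\ w(p)\,\big(\bE\max_iN_i/p_i\big)^{1/2}.
\]
Since $2np_i\ge1$, we have $\bE e^{N_i/(2np_i)}\le e^{Q/n}$. Thus $\bE\max_iN_i/p_i\le2Q+2n\log n\le\frac52Q$. It follows that $\bE h(Y)\le3W\sqrt Q$ and $\rho\le\Lin+6W\sqrt{T/b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
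\emph{Preliminaries.} For any $p$, write $D=D_p$ and $w=w(p)$, and let $d$ be the Euclidean diameter of $D\cK$. Subtracting a fixed point of $\cK$ shows that every centered random vector $X$ satisfies
\begin{equation}\label{eq:cs}
\bE h(DX)\le d\,\big(\bE\|X\|_2^2\big)^{1/2}.
\end{equation}
In particular, $w\le d\sqrt n$. Restricting the maximum in $h$ to the two ends of a diameter gives $d\le\sqrt{2\pi}\,w$.

Let $c_n=2\sqrt{\log(64n)}$, so that \eqref{eq:Q} reads $Q\ge nc_n^2$. Let $Z_i'=Z_i1_{|Z_i|\le c_n}$. By the Cauchy--Schwarz inequality, $\bE\|Z-Z'\|_2^2\le\sqrt3\,ne^{-c_n^2/4}=\sqrt3/64$. Subadditivity of $h$ and \eqref{eq:cs} then give
\begin{equation}\label{eq:trunc}
\bE h(DZ')\ge w/2.
\end{equation}

\emph{The bound with $n^{1/4}$.} Fix a learner and let $p$ be its null frequencies \eqref{eq:null}. Let the $\zeta_i$ be independent standard Gaussians conditioned on $[-c_n,c_n]$. They can be obtained from $Z$ by redrawing the coordinates outside this interval. Then $\bE[\zeta\mid Z]=Z'$, so $\bE h(D\zeta)\ge w/2$.

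Set $\varepsilon=w/(8d\sqrt n)\le\frac18$ and $\gamma_i=\varepsilon/\sqrt{Qp_i}$. Then $|\gamma_i\zeta_i|\le\frac12$. Use the model of Lemma~\ref{lem:post} with $g_t=-L\circ s_t$, so that $\bE[g_t\mid\zeta]=-\varepsilon D\zeta/\sqrt Q$. Since $p_i\ge1/(2n)$,
\[
\bE\|\bar\zeta\|_2^2\le\frac43\cdot\frac{2n\varepsilon^2}Q\sum_i\bE N_i\le4n\varepsilon^2.
\]
The learner's expected gain per round is at most $\varepsilon\,\bE h(D\bar\zeta)/\sqrt Q$. By \eqref{eq:cs}, its regret is at least
\[
\frac{T\varepsilon}{\sqrt Q}\Big(\frac w2-2d\varepsilon\sqrt n\Big)=\frac{w^2}{32\,d\sqrt n}\sqrt{T/b}.
\]
By Lemma~\ref{lem:two}, the worst-case regret of the same learner is also at least $\frac d{16}\sqrt{T/b}$. The geometric mean of these bounds is at least $W\sqrt{T/b}/(23\,n^{1/4})$.

\emph{The bound with $\sqrt{n/b}$.} Uniform signs give $\Lin\ge\bE h(L\circ s_{1:T})$. Write $s_{t,i}=\sign(Z_{t,i})$ with independent standard Gaussians $Z_{t,i}$, and let $Z_i=T^{-1/2}\sum_tZ_{t,i}$. Then $\bE[s_{1:T,i}\mid Z]=\varphi(Z_i)$, where $\varphi$ is odd and
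\[
\varphi(z)=T\,\bP\big(|Z_1|\le z/\sqrt{T-1}\big)\ge\tfrac12\sqrt T\,z\qquad\text{for }0\le z\le\sqrt T.
\]
As $b\le n$, we have $c_n\le\sqrt T$. Apply Jensen's inequality, then contraction conditionally on the $|Z_i|$, and then \eqref{eq:trunc} with uniform $p$. This gives
\[
\Lin\ge\tfrac12\sqrt T\,\bE h(L\circ Z')\ge\tfrac14W\sqrt{T/n}=\frac{W\sqrt{T/b}}{4\sqrt{n/b}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bai}]
We may assume that $\cX$ has more than one point. By \citet{KieferWolfowitz1960}, some distribution on $\cX$ has a second-moment matrix $A_1$ with $x^\top A_1^{-1}x\le n$ for all $x\in\cX$. Let $A_0=\frac1T\sum_t\bE[x_tx_t^\top]$ under $\mu=0$, and put $D=(\frac12A_0+\frac12A_1)^{-1/2}$. Let $h$ be the support function of $\cX$, let $w=\bE h(DZ)\ge w(\cX)$, and let $d$ be the diameter of $D\cX$.

For a unit vector $\nu$ and $\mu=\pm D\nu/(4\sqrt T)$, we have $\mathrm{KL}(\bP_0\|\bP_\mu)=\frac T2\mu^\top A_0\mu\le\frac1{16}$. The argument of Lemma~\ref{lem:two}, applied to $\hat x$, gives the lower bound $d/(16\sqrt T)$.

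Next take $\mu=\varepsilon DZ/\sqrt T$ with $\varepsilon=w/(8d\sqrt n)$. A sample observes $z\cdot Z$ plus noise, where $z=\varepsilon Dx_t/\sqrt T$ satisfies $\|z\|_2^2\le2n\varepsilon^2/T$. If $\Sigma\preceq I$ is the current posterior covariance of $Z$, the increment of the posterior mean has second moment $\|\Sigma z\|_2^2/(1+z^\top\Sigma z)\le\|z\|_2^2$. The final posterior mean therefore has second moment at most $2n\varepsilon^2$. By \eqref{eq:cs}, the expected error is at least
\[
\frac\varepsilon{\sqrt T}\big(w-d\varepsilon\sqrt{2n}\big)\ge\frac{w^2}{32\,d\sqrt{nT}}.
\]
The geometric mean of the two lower bounds proves the claim.
\end{proof}

\end{document}
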